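# MATRIX-VALUED FLOWS AND k-STRONGLY CONNECTED DIGRAPHS

Claude

*Autonomous unpublished manuscript*

A connected digraph is strongly connected exactly when it carries a positive circulation. We find the corresponding certificate for $k$-strong connectivity, where at least $k$ arcs must enter every nonempty proper vertex set. It is a circulation of positive semidefinite $k\times k$ matrices of rank one in general position. In fact, there are positive numbers $x_e$ and distinct numbers $t_e$ such that $(x_et_e^{\,i})$ is a circulation for $i=0,1,\dots,2k-2$.

We also prove that a digraph is $k$-strongly connected if and only if every demand of symmetric $k\times k$ matrices with sum zero can be met by sending one positive semidefinite matrix of rank at most one along each arc. This is extended to rooted $(k,l)$-connectivity and to the inequalities of Edmonds and Giles on a crossing family.

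As a consequence, in a $k$-strongly connected digraph with at least two vertices and given scalar demands, a single affine space of dimension $2k-2$ contains, for each set $F$ of fewer than $k$ arcs, a nonnegative flow vanishing exactly on $F$. No space of smaller dimension does.

## 0. Introduction

In [9] Frank found a cheapest $k$-strongly connected orientation of a graph by describing these orientations as the 0–1 solutions of an Edmonds–Giles system [7]. That description has one inequality for each set of vertices. For $k=1$ there is a second one, with one equation for each vertex: by Hoffman's theorem [12], a connected digraph is strongly connected if and only if it has a positive circulation. Equivalently, every demand with sum zero can be met by a nonnegative flow [10].

We ask whether the second description has a counterpart for larger $k$. Is there a circulation whose existence expresses $k$-strong connectivity?

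The value of an ordinary uncapacitated flow across a cut does not reveal how many arcs carry it. The rank of a matrix-valued flow gives a lower bound on this number. If each arc carries a positive semidefinite matrix of rank one, a set of vertices can receive a positive definite $k\times k$ matrix only when $k$ arcs enter it. Our main result is that a $k$-strongly connected digraph presents no further obstruction, although the equations are quadratic and their solution set need not be convex. The circulation may even be chosen on the moment curve, so that each arc carries just a weight and a position.

Several geometric descriptions of connectivity are known. The nearest in form is the theorem of Lovász, Saks and Schrijver [16], which characterizes vertex-connectivity of undirected graphs by orthogonal representations in general position. Convex embeddings were used for vertex-connectivity by Linial, Lovász and Wigderson [15] and, in digraphs, by Cheriyan and Reif [4]. For arc-connectivity, network coding [2, 5] assigns vectors to the arcs so that outgoing vectors are linear combinations of incoming ones, but it imposes no conservation law. We know of no earlier characterization of $k$-strong connectivity, for $k>1$, by a circulation of the present kind.

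The combinatorial input to the proofs is the construction of $k$-strongly connected digraphs by Mader [17] and its extension by Kovács and Végh [14]. We carry a nonsingular solution through these constructions, as Tay [20] did for frameworks. The rooted case also needs a fixed point argument. All these are existence proofs, and we do not obtain a polynomial algorithm.

## 1. Preliminaries

Let $G=(V,E)$ be a finite digraph with $n$ vertices. Loops and parallel arcs are allowed. An arc $e=uv$ has tail $e^-=u$ and head $e^+=v$. We write $\rho(X)$ and $\delta(X)$ for the numbers of arcs entering and leaving $X\subseteq V$. The word *connected* refers to the underlying graph.

For $k\ge1$, we call $G$ *$k$-strongly connected* if $\rho(X)\ge k$ whenever $\emptyset\ne X\ne V$. For $0\le l\le k$, we call $G$ *$(k,l)$-connected with root $r$* if $\rho(X)\ge k$ and $\delta(X)\ge l$ whenever $\emptyset\ne X\subseteq V-r$. A *circulation* is a vector in $\mathbb R^E$, of any signs, with net inflow zero at each vertex.

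All matrices are real. We write $A\succeq0$ and $A\succ0$ for symmetric positive semidefinite and positive definite matrices. If $y$ and $y'$ assign column vectors to the arcs, put

$$[y,y']_v=\sum_{e^+=v}y_e\,y_e'^{\,T}-\sum_{e^-=v}y_e\,y_e'^{\,T}\qquad(v\in V).$$

These matrices have sum zero. For any matrices $C_v$ of the same shape,

$$\sum_v\operatorname{tr}\big(C_v^T[y,y']_v\big)=\sum_{e=uv}y_e\cdot(C_v-C_u)y'_e. \tag{1}$$

A *$k$-flow* is a system $q=(q_e:e\in E)$ of vectors in $\mathbb R^k$; we think of $e$ as carrying the matrix $q_eq_e^T$. It is *in general position* if the vectors on any $k$ or fewer arcs are linearly independent. Put $\sigma_q=[q,q]$.

A *demand of order $k$* is a system $B=(B_v:v\in V)$ of symmetric $k\times k$ matrices with sum zero. We write $B(X)=\sum_{v\in X}B_v$. The flow $q$ *meets* $B$ if $\sigma_q=B$.

**Theorem 1.** *For a connected digraph $G$ and an integer $k\ge1$, the following are equivalent:*

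(a) *$G$ is $k$-strongly connected;*

(b) *there are positive numbers $x_e$ and pairwise distinct real numbers $t_e$ such that $(x_et_e^{\,i}:e\in E)$ is a circulation for $i=0,1,\dots,2k-2$;*

(c) *some $k$-flow $q$ in general position has $\sigma_q=0$;*

(d) *every demand of order $k$ is met by a $k$-flow.*

*When these hold, the flow in* (d) *can be chosen in general position.*

**Theorem 2.** *Let $0\le l\le k$, let $r\in V$, and let $K$ be a subspace of $\mathbb R^k$ of dimension $k-l$. Then $G$ is $(k,l)$-connected with root $r$ if and only if every demand $B$ of order $k$ for which all $B_v$, $v\ne r$, are positive definite on $K$ is met by a $k$-flow.*

For an example of (b), take two vertices joined by $k$ arcs in each direction. Number the arcs $0,\dots,2k-1$ so that their directions alternate, and put $t_e=e$ and $x_e=\binom{2k-1}{e}$. In this digraph the exponent $2k-2$ cannot be increased, because a Vandermonde matrix is nonsingular.

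**Remark.** Even for diagonal demands, (d) cannot be proved by dividing the arcs among the $k$ coordinates. Let $B_v=\operatorname{diag}(1,-1)$ for all $v\ne r$. A solution with diagonal matrices $q_eq_e^T$ would contain a spanning out-arborescence and a spanning in-arborescence that are arc-disjoint. Some 2-strongly connected digraphs have no such pair [3].

To *pinch* a set of arcs is to add a new vertex $z$ and replace each arc $uv$ of the set by its two *halves* $uz$ and $zv$. We use the following theorem of Mader [17] for $l=k$, and of Kovács and Végh [14] for $l<k$.

**Theorem 3.** *Every $(k,l)$-connected digraph with root $r$ can be built from a single vertex, which is $r$ if $l<k$, by the following operations:*

(i) *add an arc, possibly a loop, between existing vertices;*

(ii) *for some $i$ with $l\le i\le k$, pinch $i$ arcs with a new vertex $z$ and add $k-i$ arcs from old vertices to $z$.*

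The necessity of the connectivity conditions is elementary.

**Lemma 4.** *In Theorem 1, (b) implies (c), and each of (c) and (d) implies (a). In Theorem 2, the condition on demands implies $(k,l)$-connectivity.*

**Proof.** Given (b), the vectors $q_e=\sqrt{x_e}\,(1,t_e,\dots,t_e^{k-1})^T$ satisfy (c).

For any $k$-flow,

$$\sigma_q(X)=\sum_{e\text{ enters }X}q_eq_e^T-\sum_{e\text{ leaves }X}q_eq_e^T. \tag{2}$$

Assume (c), and let $\emptyset\ne X\ne V$. The two sums in (2) are equal, so the entering vectors and the leaving vectors have the same span. The cut is nonempty and no vector is zero, so some arc leaves $X$. Its vector is a combination of the $\rho(X)$ entering vectors. General position gives $\rho(X)\ge k$.

By (2), $\sigma_q(X)$ has at most $\rho(X)$ positive and at most $\delta(X)$ negative eigenvalues. A demand with $B(X)=I$ therefore shows that (d) implies (a). For Theorem 2, first take $B_v=I$ for $v\ne r$. Then take $B_v$, $v\neq r$, equal to the identity on $K$ and to minus the identity on $K^\perp$. □

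We prove (a)$\Rightarrow$(b) in Section 2, (a)$\Rightarrow$(d) in Section 3, and the rest of Theorem 2 in Section 4.

## 2. Flows on a curve

The moment curve can be replaced by any nondegenerate curve, and the zero demand by any demand.

**Theorem 5.** *Let $\gamma$ be a smooth map from an open interval into $\mathbb R^{2k-1}$ such that $\gamma(\tau),\gamma'(\tau),\dots,\gamma^{(2k-2)}(\tau)$ are linearly independent for some $\tau$. Let $G$ be $k$-strongly connected, and let the vectors $b_v\in\mathbb R^{2k-1}$ have sum zero. Then there are positive $x_e$ and pairwise distinct $t_e$ with*

$$\sum_{e^+=v}x_e\gamma(t_e)-\sum_{e^-=v}x_e\gamma(t_e)=b_v\qquad(v\in V). \tag{3}$$

Extend $\gamma$ to the curve $\hat\gamma(t)=(\gamma(t),(t-\tau)^{2k-1})$ in $\mathbb R^{2k}$. Its derivatives of orders $0,\dots,2k-1$ at $\tau$ are independent.

After shrinking the interval around $\tau$, we may assume that $p\cdot\gamma$ has at most $2k-2$ zeros, counted with multiplicity, for every $p\ne0$. Otherwise there would be unit vectors $p$ giving $2k-1$ zeros arbitrarily near $\tau$. By Rolle's theorem a limit of these vectors would be orthogonal to $\gamma(\tau),\dots,\gamma^{(2k-2)}(\tau)$. Similarly we may assume that $\hat p\cdot\hat\gamma$ has at most $2k-1$ zeros for every $\hat p\ne0$. It follows that

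(Z1) the values of $\gamma$ at any $2k-1$ or fewer distinct points are independent;

(Z2) the values of $\hat\gamma$ and $\hat\gamma'$ at any $k$ distinct points form a basis of $\mathbb R^{2k}$, and so those of $\gamma$ and $\gamma'$ span $\mathbb R^{2k-1}$.

Denote the left side of (3) by $\mu(x,t)_v$, and call $t_e$ the *node* of $e$. A pair $(x,t)$ with $x>0$ is *regular* if the derivative of $\mu$ at $(x,t)$ maps onto the space of systems $(b_v)$ with sum zero. Dually, this means that the equations

$$(p_v-p_u)\cdot\gamma(t_e)=(p_v-p_u)\cdot\gamma'(t_e)=0\qquad(e=uv\in E) \tag{4}$$

force all the vectors $p_v\in\mathbb R^{2k-1}$ to be equal. Regularity is an open condition.

**Lemma 6.** *Every $k$-strongly connected digraph has a regular pair $(x,t)$ with distinct nodes and $\mu(x,t)=0$.*

**Proof.** We follow Theorem 3 with $l=k$. There is nothing to prove for one vertex without arcs.

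When an arc is added, give it a new node and a small positive weight. By regularity, a small change on the old arcs cancels its contribution to $\mu$. The weights remain positive, the nodes distinct and the pair regular.

Now let a set $F$ of $k$ arcs be pinched with $z$. First give both halves of each $f\in F$ the weight and node of $f$.

**Claim.** *The resulting pair on the new digraph is regular.*

**Proof.** Adding the equations (4) for the two halves of $f$ gives those for $f$. So $p$ is constant on the old vertices. By (Z2), the equations for the $k$ arcs entering $z$ force the same value at $z$. □

It remains to separate the nodes of the halves. We move one moment and keep the others fixed, as in the theory of canonical representations of moments [13]. For $w=(x_f,t_f:f\in F)$ put

$$\Gamma(w)=\sum_{f\in F}x_f\hat\gamma(t_f).$$

By (Z2), $\Gamma$ is a local diffeomorphism near the present value of $w$. For $w$ near this value and small $s$, define

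$$w^s=\Gamma^{-1}\big(\Gamma(w)+(0,\dots,0,s)\big).$$

Let $(x,t)$ vary near the old solution, with restriction $w$ to $F$. Put $w^s$ on the halves entering $z$, put $w$ on the halves leaving $z$, and use $(x,t)$ on the other arcs. The net inflow (3) at $z$ is zero. The net inflows at the old vertices thus have sum zero. They depend smoothly on $(x,t,s)$ and equal $\mu(x,t)$ when $s=0$.

By regularity and the implicit function theorem, for all small $s$ we can choose $(x,t)$, depending continuously on $s$, so that these inflows vanish. Fix a small $s\ne0$. By the Claim and continuity, the new pair is regular, and two nodes can coincide only if they belong to the halves of one arc.

Suppose that this happens. Then at most $2k-1$ different nodes occur at $z$. By (Z1), the entering and leaving weights at each of these nodes are equal. Hence $\Gamma(w^s)=\Gamma(w)$, contrary to $s\neq0$. □

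**Proof of Theorem 5.** Take the pair from Lemma 6. By regularity, for small $\varepsilon>0$ a nearby pair satisfies $\mu(x,t)=\varepsilon b$. Divide its weights by $\varepsilon$. □

With $\gamma(t)=(1,t,\dots,t^{2k-2})$ and $b=0$, this proves (a)$\Rightarrow$(b) in Theorem 1.

## 3. Rigid flows

Flows on the moment curve meet only demands consisting of Hankel matrices. For general demands we use the notion of rigidity from the theory of $k$-frames [21].

A *flex* of a $k$-flow $q$ is a map $\varphi:V\to\mathbb R^k$ such that $q_e\cdot(\varphi_v-\varphi_u)=0$ for every arc $e=uv$. We call $q$ *rigid* if all its flexes are constant. This is an open condition, and it is preserved when $q$ is multiplied by a nonzero number.

**Lemma 7.** *Let $q$ be rigid.*

(a) *Every demand sufficiently close to $\sigma_q$ is met by a rigid flow, which can be chosen to tend to $q$ as the demand tends to $\sigma_q$.*

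(b) *Near $q$, the flows meeting $\sigma_q$ form a smooth manifold. Its normal space at $q$ consists of the systems $((S_v-S_u)q_e:e=uv\in E)$, where the $S_v$ are symmetric matrices.*

**Proof.** The derivative of $\sigma$ at $q$ is $\xi\mapsto[\xi,q]+[q,\xi]$. By (1), its adjoint sends symmetric matrices $(S_v)$ to $(2(S_v-S_u)q_e)_{e=uv}$. If this system is zero, then $v\mapsto S_vy$ is a flex for each $y\in\mathbb R^k$, so all $S_v$ are equal. The derivative therefore maps onto the space of demands. Both statements follow from the implicit function theorem. □

The next lemma removes linear dependences without changing the demand. Write $\langle q_F\rangle$ for the span of the vectors $q_f$, $f\in F$.

**Lemma 8.** *Let $q$ be rigid, let $F\subseteq E$, and let $L$ be a subspace of $\mathbb R^k$. Arbitrarily close to $q$ there is a rigid flow $q'$ with $\sigma_{q'}=\sigma_q$ and*

$$\dim(L+\langle q'_F\rangle)=\min(k,\dim L+|F|). \tag{5}$$

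**Proof.** Take a small open neighbourhood $U$ of $q$ in the manifold of Lemma 7(b), consisting of rigid flows. We may replace $q$ by a member of $U$ for which $W=L+\langle q_F\rangle$ has the largest dimension.

Suppose that (5) fails for $q$. Then some vector $w\ne0$ is orthogonal to $W$. Also $\sum_{f\in F}\alpha_fq_f\in L$ for some numbers $\alpha_f$, not all zero. Put $\alpha_e=0$ outside $F$.

**Claim.** *Some tangent vector $\xi$ of $U$ at $q$ satisfies $w\cdot\sum_f\alpha_f\xi_f\ne0$.*

**Proof.** Otherwise $(\alpha_ew)_{e\in E}$ is a normal vector. So there are symmetric matrices $S_v$ with

$$(S_v-S_u)q_e=\alpha_ew\qquad(e=uv\in E).$$

For each $y\perp w$, the map $v\mapsto S_vy$ is then a flex, and hence constant. Thus every difference $S_v-S_u$ vanishes on $w^\perp$. But $q_f\in w^\perp$ for $f\in F$, so all $\alpha_f$ are zero, a contradiction. □

Choose a smooth curve $q(s)$ in $U$ with $q(0)=q$ and initial velocity $\xi$. For $s\ne0$ the vector

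$$y(s)=\frac1s\Big(\sum_f\alpha_fq_f(s)-\sum_f\alpha_fq_f\Big)$$

belongs to $L+\langle q_F(s)\rangle$. Its limit $\sum_f\alpha_f\xi_f$ lies outside $W$.

Take a basis of $W$ consisting of a basis of $L$ and some of the $q_f$. Replace these $q_f$ by $q_f(s)$ and add $y(s)$. For small $s\ne0$ this gives $\dim W+1$ independent vectors in $L+\langle q_F(s)\rangle$, contrary to the choice of $q$. □

Condition (5) is open, so it can be achieved for finitely many pairs $(L,F)$ at once. In particular, taking $L=0$, every rigid flow can be moved into general position while its demand stays fixed.

Put $j=k-l$. By an orthogonal change of coordinates we may assume from now on that the subspace $K$ of Theorem 2 is spanned by the first $j$ unit vectors.

**Lemma 9.** *If $G$ is $(k,l)$-connected with root $r$, it has a rigid $k$-flow $q$ such that*

$$(\sigma_q)_v=\begin{pmatrix}P^0_v&0\\0&0\end{pmatrix}\qquad(v\ne r),$$

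*where the $P^0_v$ are positive definite $j\times j$ matrices. For $l=k$ this says that $\sigma_q=0$.*

**Proof.** We follow Theorem 3. In operation (i), give the new arc the zero vector.

In operation (ii), let $F$ be the set of $i$ pinched arcs. Since $l\le i\le k$, Lemma 8 with $L=0$ and $L=K$ allows us to assume that the $q_f$, $f\in F$, are independent and that $K+\langle q_F\rangle=\mathbb R^k$. Complete them to a basis of $\mathbb R^k$ by $k-i$ short vectors from $K$, and put these vectors on the $k-i$ added arcs. Give both halves of $f$ the vector $q_f$.

A flex of the new flow restricts to a flex of the old one, so it is constant on the old vertices. It has the same value at $z$, since the vectors entering $z$ form a basis. Thus the new flow is rigid.

At every vertex other than $r$, its demand vanishes outside the upper left block. At the old vertices other than $r$ this block is still positive definite, provided the added vectors are short enough. At $z$ it is positive semidefinite. If $j>0$, use Lemma 7(a) to add a small positive multiple of the identity to this block at $z$ and subtract it at $r$. □

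**Proof of Theorem 1.** Only (a)$\Rightarrow$(d) and the last sentence remain. Lemma 9 with $l=k$ gives a rigid flow with demand zero. For a demand $B$ and small $\varepsilon>0$, Lemma 7(a) gives a rigid flow $q$ meeting $\varepsilon^2B$. Then $q/\varepsilon$ is rigid and meets $B$, and Lemma 8 moves it into general position. □

## 4. Rooted digraphs

We now prove the remaining direction of Theorem 2. We may assume $n\ge2$ and, by Theorem 1, $j\ge1$. Write

$$B_v=\begin{pmatrix}P_v&Q_v\\Q_v^T&T_v\end{pmatrix},\qquad P_v\succ0\ \text{ for }v\ne r.$$

Scaling the last $l$ coordinates makes $Q$ and $T$ small. But $P$ may be far from the $P^0$ of Lemma 9, so perturbation alone does not suffice. We shall rescale the flow at the heads of the arcs by positive semidefinite matrices, and find these by Brouwer's theorem. A similar fixed point argument is used for barycentres of Gaussian measures in [1].

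Split the flow of Lemma 9 as $q_e=(a_e,c_e)$, with $a_e\in\mathbb R^j$ and $c_e\in\mathbb R^l$. Then

$$[c,c]=0,\qquad[a,c]=0,\qquad[a,a]_v=P_v^0\succ0\quad(v\ne r).$$

The $l$-flow $c$ is rigid, since a flex $\varphi$ of $c$ gives the flex $(0,\varphi)$ of $q$. When $l=0$, all terms involving $c$ below are to be omitted.

The matrix

$$N_v=\sum_{e^+=v}c_ec_e^T=\sum_{e^-=v}c_ec_e^T$$

is nonsingular, because a vector in its kernel, placed at $v$ with zero elsewhere, is a flex of $c$.

Let $Z$ be the linear space of $j$-flows $y$ with $[y,c]=0$. It contains $a$. For $y\in Z$ put

$$C_v(y)=\Big(\sum_{e^+=v}y_ec_e^T\Big)N_v^{-1}=\Big(\sum_{e^-=v}y_ec_e^T\Big)N_v^{-1},$$

and for $e=uv$ put

$$y_e^+=y_e-C_v(y)c_e,\qquad y_e^-=y_e-C_u(y)c_e.$$

Then $\sum_{e^+=v}y_e^+c_e^T=\sum_{e^-=v}y_e^-c_e^T=0$. For $y,w\in Z$ it follows that

$$[y,w]_v=\sum_{e^+=v}y_e^+(w_e^+)^T-\sum_{e^-=v}y_e^-(w_e^-)^T, \tag{6}$$

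since the two terms $C_v(y)N_vC_v(w)^T$ cancel.

**Claim 1.** *To each system $A=(A_v)$ of symmetric $j\times j$ matrices one can assign $y(A)\in Z$, linearly in $A$, so that $y(A)_e^+=A_{e^+}a_e^+$ for all $e$.*

**Proof.** For a system $C=(C_v)$ of $j\times l$ matrices, let $y^C_e=C_{e^+}c_e$. If $[y^C,c]=0$, then (1) and $[c,c]=0$ give

$$0=\sum_{e=uv}C_vc_e\cdot(C_v-C_u)c_e=\frac12\sum_{e=uv}|(C_v-C_u)c_e|^2.$$

By rigidity all $C_v$ are equal. Counting dimensions, the map $C\mapsto[y^C,c]$ is onto the systems of $j\times l$ matrices with sum zero.

We can therefore choose $C$, linearly in $A$, so that the flow $y_e=A_{e^+}a_e^++C_{e^+}c_e$ lies in $Z$. As $\sum_{e^+=v}a_e^+c_e^T=0$, we have $C_v(y)=C_v$, which proves the claim. □

Define

$$M_v=\sum_{e^+=v}a_e^+(a_e^+)^T,\qquad O_v(A)=\sum_{e^-=v}y(A)_e^-\,(y(A)_e^-)^T,$$

and let $\Phi(A)=[y(A),y(A)]$. By (6),

$$\Phi_v(A)=A_vM_vA_v-O_v(A),\qquad M_v\succeq P_v^0\succ0\quad(v\ne r),$$

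where the first equation also holds for $v=r$. Let $\mathscr C$ be the cone of systems $A$ with all $A_v\succeq0$ and $A_r=0$.

**Claim 2.** *If $A\in\mathscr C$ and $\Phi_v(A)\preceq0$ for all $v\ne r$, then $A=0$.*

**Proof.** We also have $\Phi_r(A)=-O_r(A)\preceq0$. Since the $\Phi_v(A)$ have sum zero, they all vanish. So $O_v(A)=A_vM_vA_v$ for every $v$.

Put $y=y(A)$. For an arc $e$ with tail $v$, the vector $y_e^-$ lies in the range of $A_v$, say $y_e^-=A_vw_e$. With $A_v^\dagger$ denoting the pseudoinverse,

$$\sum_{e^-=v}w_e\cdot A_vw_e=\operatorname{tr}\big(A_v^\dagger O_v(A)\big)=\operatorname{tr}(A_vM_v).$$

Apply (6) to $y$ and $a$, take traces, and sum over $v$. This gives

$$\begin{aligned}
\sum_v\operatorname{tr}(A_vM_v)&=\sum_v\sum_{e^-=v}a_e^-\cdot A_vw_e\\
&\le\frac12\sum_v\sum_{e^-=v}\big(w_e\cdot A_vw_e+a_e^-\cdot A_va_e^-\big)\\
&=\sum_v\operatorname{tr}(A_vM_v)-\frac12\sum_{v\ne r}\operatorname{tr}(A_vP_v^0).
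\end{aligned}$$

The last step uses $\sum_{e^-=v}a_e^-(a_e^-)^T=M_v-P_v^0$ for $v\neq r$. Since the $P_v^0$ are positive definite, $A=0$. □

The map $\Phi$ is continuous and homogeneous of degree two. Claim 2 therefore shows that the set

$$\{A\in\mathscr C:\ \Phi_v(A)\preceq2P_v\text{ for all }v\ne r\} \tag{7}$$

is bounded; otherwise we could normalize an unbounded sequence in it and pass to a limit. Choose $R$ larger than the Euclidean norm of every member of (7), and let $\mathscr C_R=\{A\in\mathscr C:\|A\|\le R\}$.

We next take care of $Q$ and $T$. By Lemma 7(a) there are $l$-flows $c^\varepsilon$, tending to $c$ as $\varepsilon\to0$, with $[c^\varepsilon,c^\varepsilon]=\varepsilon^2T$. By (1) and rigidity, the linear map $y\mapsto[y,c]$ is onto the systems with sum zero. So for small $\varepsilon$ the maps $y\mapsto[y,c^\varepsilon]$ have uniformly bounded linear right inverses $J_\varepsilon$. Put

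$$y^\varepsilon(A)=y(A)+J_\varepsilon\big(\varepsilon Q-[y(A),c^\varepsilon]\big).$$

Then $[y^\varepsilon(A),c^\varepsilon]=\varepsilon Q$, and $y^\varepsilon(A)\to y(A)$ uniformly on $\mathscr C_R$. Fix $\varepsilon>0$ so small that

$$\Delta_v(A)=[y^\varepsilon(A),y^\varepsilon(A)]_v-\Phi_v(A)$$

satisfies $-P_v\preceq\Delta_v(A)\preceq P_v$ for all $A\in\mathscr C_R$ and $v\ne r$.

**Claim 3.** *Some $A\in\mathscr C_R$ satisfies $\Phi_v(A)+\Delta_v(A)=P_v$ for all $v\ne r$.*

**Proof.** For $A\in\mathscr C_R$ and $v\ne r$, the matrix $W_v=O_v(A)+P_v-\Delta_v(A)$ is positive semidefinite. Define

$$\Psi_v(A)=M_v^{-1/2}\big(M_v^{1/2}W_vM_v^{1/2}\big)^{1/2}M_v^{-1/2},\qquad\Psi_r(A)=0.$$

Then $\Psi:\mathscr C_R\to\mathscr C$ is continuous and $\Psi_v(A)M_v\Psi_v(A)=W_v$.

Put $\lambda(A)=\max(1,\|\Psi(A)\|/R)$. By Brouwer's theorem the map $A\mapsto\Psi(A)/\lambda(A)$ has a fixed point $A\in\mathscr C_R$. At this point

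$$A_vM_vA_v\preceq\lambda(A)^2A_vM_vA_v=W_v\preceq O_v(A)+2P_v\qquad(v\ne r).$$

So $A$ belongs to (7), and $\|A\|<R$. This forces $\lambda(A)=1$. Hence $A_vM_vA_v=W_v$, which is the required equation. □

For this $A$, the $k$-flow $(y^\varepsilon(A),\,c^\varepsilon/\varepsilon)$ has demand $B_v$ at every $v\ne r$. Since demands have sum zero, the same holds at $r$. This proves Theorem 2. □

## 5. A section theorem

Theorem 5 has a consequence for ordinary flows. Let $b\in\mathbb R^V$ have sum zero. A *$b$-flow* is a nonnegative vector in $\mathbb R^E$ with net inflow $b_v$ at each vertex $v$.

If $G$ is $k$-strongly connected and $|F|<k$, then $G-F$ is strongly connected. So some $b$-flow vanishes exactly on $F$. For $b=0$ this is an instance of the relation between positive spanning sets and neighbourly polytopes [18]. We determine how small an affine space can contain such a flow for every $F$.

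**Section Theorem.** *Let $G$ be $k$-strongly connected with $n\ge2$, and let $b\in\mathbb R^V$ have sum zero. The least dimension of an affine subspace of $\mathbb R^E$ which contains, for every $F\subseteq E$ with $|F|<k$, a $b$-flow with zero set exactly $F$ is $2k-2$.*

**Proof.** Apply Theorem 5 to $\gamma(t)=(1,t,\dots,t^{2k-2})$ and the vectors $b_v\int_0^1\gamma$. For a polynomial $p$ of degree at most $2k-2$, the vector $(x_ep(t_e):e\in E)$ then has net inflow $b_v\int_0^1p$ at $v$. The polynomials with integral 1 give an affine space of dimension at most $2k-2$. For a given $F$, take the appropriate positive multiple of

$$\prod_{f\in F}(t-t_f)^2.$$

Conversely, let $U$ be any affine space with the stated property. We have $|E|\ge2k$. Suppose that a nontrivial relation $\sum\alpha_ey_e=0$, involving at most $2k-1$ arcs, holds for all $y\in U$. After a change of sign, the set $F=\{e:\alpha_e>0\}$ has fewer than $k$ elements. The flow with zero set $F$ shows that no $\alpha_e$ is negative. The flow with empty zero set then shows that all $\alpha_e$ vanish, a contradiction. So the linear span of $U$ has dimension at least $2k-1$, and $\dim U\ge2k-2$. □

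**Remark.** If the flows are only required to avoid $F$, a space of dimension at most $2k-2$ follows from Edmonds' branching theorem [6]: combine one of $k$ disjoint in-arborescences with one of $k$ disjoint out-arborescences. The theorem says that the zero set can be prescribed exactly in the same dimension. For $b=0$ the proof shows that the cone of nonnegative circulations has a section dual to the cone over a $(2k-2)$-dimensional cyclic polytope with one vertex for each arc, provided $k\ge2$.

## 6. Crossing families

Two subsets of $V$ *cross* if neither contains the other, they meet, and their union is not $V$. They are *co-disjoint* if their complements are disjoint. Let $\mathscr F$ be a *crossing family* of nonempty proper subsets of $V$, so that the union and intersection of any two crossing members are members.

Given symmetric $k\times k$ matrices $D(F)$, consider the following version of the Edmonds–Giles inequalities, with a $k$-flow $q$ as the unknown:

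$$\sigma_q(F)\preceq D(F)\qquad(F\in\mathscr F). \tag{8}$$

The bound on the value of an arc in [9] has become a bound on its rank. Call $D$ *consistent* if some demand $B$ satisfies $B(F)\preceq D(F)$ for all $F\in\mathscr F$. This is necessary for (8), whatever the digraph.

The sets in the next theorem are those which occur in Feasibility Theorem B of [9].

**Feasibility Theorem.** *System* (8) *has a solution for every consistent $D$ if and only if $\delta(X)\ge k$ for every nonempty $X\ne V$ which is a union of disjoint nonempty sets $X_i$, each the intersection of pairwise co-disjoint members $X_{ih}$ of $\mathscr F$.*

**Proof.** *Necessity.* Let $X$ be such a set. The complement of $X_i$ is the disjoint union of the complements of the $X_{ih}$. Hence every demand $B'$ satisfies $B'(X)=\sum_{i,h}B'(X_{ih})$.

Choose a demand $B$ with $B(X)=-I$, and put $D(F)=B(F)$. A solution of (8) has $\sigma_q(X)\preceq-I$. By (2), $\delta(X)\ge k$.

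*Sufficiency.* Let $P(v)$ be the intersection of the members of $\mathscr F$ containing $v$, with $P(v)=V$ if there are none. Add $k$ new arcs $vu$ whenever $u\in P(v)-v$. No new arc leaves a member of $\mathscr F$.

**Claim.** *The enlarged digraph is $k$-strongly connected.*

**Proof.** Let $\emptyset\ne X\ne V$. If $P(v)\not\subseteq X$ for some $v\in X$, then $k$ new arcs leave $X$. Otherwise $X$ is the union of the sets $P(v)$, $v\in X$.

By [9, Lemma 10], the nonempty intersections of pairwise co-disjoint members of $\mathscr F$, together with $V$, form a family closed under union and intersection of members that meet. This family contains each $P(v)$. It therefore contains each component of the hypergraph $\{P(v):v\in X\}$. So $X$ has the form in the theorem, and at least $k$ old arcs leave it. □

Let $B$ be a demand showing that $D$ is consistent. By Theorem 1, $B=\sigma_q+\sigma_{q'}$, where $q$ is a $k$-flow on the old arcs and $q'$ is one on the new arcs. For $F\in\mathscr F$ we have $\sigma_{q'}(F)\succeq0$, and thus $\sigma_q(F)\preceq B(F)\preceq D(F)$. □

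Our feasibility results concern whole classes of demands. A comparable criterion for a single demand is not to be expected.

**Theorem 10.** *It is NP-hard to decide whether a given integer demand of order 2 in a given digraph is met by a 2-flow.*

**Proof.** Given a digraph with four distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [8]. Replace each vertex $v$ by an arc $v'v''$ and each arc $uv$ by $u''v'$. Let $g_1,g_2$ be the unit vectors of $\mathbb R^2$. Prescribe the demand $-g_ig_i^T$ at $s_i'$, the demand $g_ig_i^T$ at $t_i''$, and zero elsewhere. Two disjoint paths give a solution.

Conversely, let $q$ be a solution. If a sum of positive semidefinite matrices has rank at most one, each summand is a multiple of the sum. The equations at $v'$ and $v''$ therefore show that every vector on an arc at $v'$ or $v''$ is a multiple of $q_{v'v''}$. So is $g_i$ when $v=s_i$.

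The squares of the $i$th coordinates of $q$ form an ordinary unit flow from $s_i'$ to $t_i''$. Choose a path from $s_i'$ to $t_i''$ in its support. All vectors on this path are nonzero multiples of $g_i$. The two paths thus share no arc $v'v''$, and they give vertex-disjoint paths in the original digraph. □

## 7. Orientations

We return to the orientations of [9]. Let $H$ be a connected undirected graph and $G$ any orientation of it. Consider the conditions

$$\begin{gathered}
x_e\ne0,\qquad t_e\ne t_f\quad(e\ne f),\\
\sum_{e^+=v}x_et_e^{\,i}=\sum_{e^-=v}x_et_e^{\,i}\qquad(v\in V,\ 0\le i\le2k-2).
\end{gathered} \tag{9}$$

**Theorem 11.** *Reversing a set $F$ of arcs makes $G$ $k$-strongly connected if and only if $F=\{e:x_e<0\}$ for some real solution of* (9). *In particular,* (9) *has a real solution if and only if $H$ is $2k$-edge-connected.*

**Proof.** Reversing an arc $e$ and changing the sign of $x_e$ preserves (9). So the first statement is the equivalence of (a) and (b) in Theorem 1. The second follows from the theorem of Nash-Williams [19] that a graph has a $k$-strongly connected orientation exactly when it is $2k$-edge-connected. □

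For $k=1$ this is the familiar description of strongly connected orientations as the sign patterns of nowhere-zero real flows [11]. For every $k$, the orientation algorithm of [9] optimizes over the sign patterns of (9).

The perturbations in Sections 2 and 3 are nested, and we have no polynomial bound on the precision they require. We leave open whether the flows of Theorem 1 can be approximated in polynomial time.
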